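# A SHORT CONVERGENCE PROOF FOR A CORRECTED FORM OF MITTELMANN'S ALGORITHM FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittelmann proposed a Newton method for the critical points of a functional on the intersection of an ellipsoid with a cone defined by sign conditions. His main theorem asserts global and asymptotically quadratic convergence. Examples show that it is false unless two tests in the printed algorithm are corrected. For the corrected algorithm we give a short, self-contained proof under weaker hypotheses than his. If the Hessian is bounded on the solid ellipsoid, all accumulation points are critical. If there are finitely many critical points, the iterates converge. The rate is quadratic if the limit is strictly complementary and satisfies his second order condition, and the functional is $C^3$ near it. Only Taylor's formula and compactness are used.

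Subject Classifications: 65K10, 65K15, 90C30

## 1. Introduction

Let $B$ be a symmetric positive definite $n\times n$ matrix, and write $(x,y)_B=(Bx,y)$ and $g(x)=\frac12\|x\|_B^2$. Discretized buckling problems with obstacles ask for critical points of a functional $f$ on $K\cap\partial S$, where

$$S=\{x\in\mathbb R^n:\ \|x\|_B\le\rho\},\qquad K=\{x\in\mathbb R^n:\ x^{(i)}\ge0\text{ for } i\in J\}.\tag{1.1}$$

Superscripts in parentheses denote components. The critical points are those $x\in K\cap\partial S$ for which, with some $\lambda\in\mathbb R$,

$$\lambda(Bx,y-x)\ge(\nabla f(x),y-x)\qquad\forall y\in K.\tag{1.2}$$

We take $\rho=1$, since replacing $B$ by $B/\rho^2$ does not change the iterates. Conditions $x^{(i)}\le0$ are brought into the form (1.1) by a change of sign. A variable subject to both conditions is excluded by the strict complementarity assumed in [6].

Mittelmann treated (1.2) by gradient projection in [5] and by a Newton method in [6]. The main result of [6] is the global convergence theorem, Theorem 4.4. Its local counterpart for $K=\mathbb R^n$ is Theorem 2.10. The proofs derive an ascent estimate from convexity and from identities for the inverse of a bordered matrix. They obtain the rate by differentiating the iteration map, and they refer to [5] for the behaviour of the active sets.

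Read literally, Theorem 4.4 of [6] is false. The steplength test has to be applied to the point that becomes the next iterate, and the test for releasing a constraint has to use the residual in place of the gradient. These are the forms of the tests that the argument in [6] requires. With them we prove all conclusions of that theorem. We do not need convexity, and we need the nondegeneracy conditions only at the limit and only for the rate.

The proof rests on two observations. First, one Taylor expansion of $f-\lambda g$ gives both the ascent and the acceptance of full steps. Second, a released variable either stays free until the next opportunity for a release, or returns to its bound before then. In both cases its multiplier must have been small (Lemma 4.6). This replaces the appeal to [5].

The other ingredients are known. For $K=\mathbb R^n$ the method is a Newton method on a manifold, for which quadratic convergence is established in [1, 2, 7, 9]. Section 3 is a direct version of that theory, including the Armijo rule along a retraction [1]. Restrictions on releases to prevent zigzagging go back to Zoutendijk [10], and counting blocked steps is standard for active set methods. Forsgren and Murray [4] give a short convergence proof for a different Newton method under linear constraints. For identification of the active set see Burke and Moré [3]. The passage from accumulation points to convergence is Ostrowski's [8]. None of these results is used without proof. Our statements about [6] concern the 1981 report; we have not compared its journal version or the proof in [5].

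The remaining sections are

2. The algorithm for variational equalities
3. Estimates for one step and local convergence
4. The algorithm for variational inequalities
5. Counterexamples for the printed tests

## 2. The Algorithm for Variational Equalities

Throughout we assume that

$$f\text{ is twice differentiable and }F=\nabla^2f\text{ is bounded on }S.\tag{2.1}$$

In [6], $f$ is twice differentiable and satisfies

$$0<(\nabla f(x+y)-\nabla f(x),y)\le M\|y\|^2,\qquad x\in S,\quad 0\ne y\in2S.\tag{2.2}$$

This gives $\|F\|\le M$ on $S$, and hence (2.1). Put

$$\lambda(x)=(\nabla f(x),x),\qquad u(x)=\nabla f(x)-\lambda(x)Bx,\qquad W(x)=\lambda(x)B-F(x).\tag{2.3}$$

On $\partial S$ the functions $\lambda$ and $u$ are Lipschitz continuous, $W$ is bounded, and $(u(x),x)=0$. For $K=\mathbb R^n$, problem (1.2) reads $u(x)=0$.

**The algorithm for equalities.** At the current iterate $x\in\partial S$, let $T=\{v:(x,v)_B=0\}$ and find $p\in T$ with

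$$(W(x)p,v)=(u(x),v)\qquad\forall v\in T.\tag{2.4a}$$

The next iterate is

$$x(\alpha)=(x+\alpha p)/\|x+\alpha p\|_B,\tag{2.4b}$$

where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that

$$f(x(\alpha))-f(x)\ge\tfrac14\alpha\,(u(x),p).\tag{2.4c}$$

Since $(u(x),v)=(\nabla f(x),v)$ on $T$, equation (2.4a) is the bordered system of [6] with its last unknown eliminated. The test printed in [6] in place of (2.4c) is

$$f(x+\alpha p)-f(x)\ge\tfrac14\alpha\,(u(x),p).\tag{2.5}$$

Under (2.2), the mean value theorem gives $f(x+p)-f(x)\ge(u(x),p)$ for $p\in2S$. Thus (2.5) accepts $\alpha=1$ whenever $p\in 2S$ and $(u(x),p)\ge0$. Near a solution this does no harm.

**Theorem 2.6.** *Assume (2.1). Let $x^*\in\partial S$ satisfy $u(x^*)=0$, let $F$ be continuous at $x^*$, and let $W(x^*)$ be positive definite on $\{v:(x^*,v)_B=0\}$. If $x_1\in\partial S$ is close enough to $x^*$, the iterates of (2.4) converge superlinearly to $x^*$. They converge Q-quadratically if $f$ is $C^3$ near $x^*$. Under (2.2) the same holds with the test (2.5).*

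**Remark 2.7.** Continuity of $F$ at $x^*$ is tacit in Theorem 2.10 of [6], whose proof extends definiteness to a neighborhood. Some such condition is needed. Take $B=E$, the identity matrix, $x^*=(1,0)$, and
$$f(s,t)=c(s^2+t^2)-\tfrac12t^2+2t^4\sin(1/t)$$
with $c$ large. On unit tangent vectors the form $W$ equals $1$ at $x^*$ and $1+2\sin(1/t)+O(t)$ nearby. So (2.4a) is singular at points arbitrarily close to $x^*$. The global convergence in section 4 needs no continuity of $F$.

## 3. Estimates for One Step and Local Convergence

We allow at once for the fixed variables and the regularization needed in section 4. Fix $\delta>0$. Let $x\in\partial S$, and let $I$ be a set of indices on which $x$ vanishes. Let $Q=Q_I$ be the projection that sets the components in $I$ to zero, and put
$$T=T(x,I)=\{v:\ Qv=v,\ (x,v)_B=0\}.$$
Let $\sigma(x,I)$ be the maximum of $-(W(x)v,v)$ over $v\in T$ with $\|v\|=1$, or $-\infty$ if $T=\{0\}$. With $u=u(x)$, define $p\in T$ by

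$$(Ap,v)=(u,v)\quad\forall v\in T,\qquad A=W(x)+\tau E,\quad\tau=\max\{0,\delta+\sigma(x,I)\}.\tag{3.1}$$

Then $(Av,v)\ge\delta\|v\|^2$ on $T$, and $A$ is bounded uniformly in $x$ and $I$. Define $x(\alpha)$ by (2.4b).

**Lemma 3.2.** *There are constants $C>0$ and $a\in(0,1]$, independent of $x$ and $I$, such that*

$$\delta\|p\|^2\le(u,p),\qquad\|Qu\|\le C\|p\|,\qquad\|x(\alpha)-x\|\le C\alpha\|p\|\quad(0\le\alpha\le1),\tag{3.3}$$

*and such that (2.4c) holds for $0\le\alpha\le a$.*

*Proof.* Taking $v=p$ in (3.1) gives the first inequality, so $p$ is uniformly bounded. Taking $v=Qu-(x,Qu)_B\,x\in T$ gives $\|Qu\|^2=(Ap,v)=O(\|p\|\,\|Qu\|)$, which is the second.

We have $x(\alpha)=s(x+\alpha p)$ with $s=(1+\alpha^2\|p\|_B^2)^{-1/2}=1+O(\alpha^2\|p\|^2)$. Hence
$$x(\alpha)-x=\alpha p+O(\alpha^2\|p\|^2),\qquad(u,x(\alpha)-x)=s\alpha(u,p).$$
The third inequality follows. Now apply Taylor's formula to $f-\lambda(x)g$, whose gradient at $x$ is $u$. Since $g(x(\alpha))=g(x)$,

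$$f(x(\alpha))-f(x)=\alpha(u,p)-\tfrac12\alpha^2\big((\lambda(x)B-F(\xi))p,p\big)+O(\alpha^3\|p\|^3)\tag{3.4}$$

for some $\xi\in[x,x(\alpha)]\subset S$. The last two terms are $O(\alpha^2\|p\|^2)$, and therefore $O(\alpha^2(u,p))$. This proves (2.4c) for $\alpha$ below a uniform bound. ∎

**Lemma 3.5.** *Let $x^*\in\partial S$ and $I$ satisfy $Qx^*=x^*$, $Qu(x^*)=0$ and $\delta<-\sigma(x^*,I)$, and let $F$ be continuous at $x^*$. For all $x\in\partial S$ close enough to $x^*$ with $Qx=x$, we have $\tau=0$, and (2.4c) holds for every $\alpha\in[0,1]$. As $x\to x^*$, we have $p\to0$ and*
$$\|x(1)-x^*\|=o(\|x-x^*\|).$$
*If $f$ is $C^3$ near $x^*$, the right side can be replaced by $O(\|x-x^*\|^2)$.*

*Proof.* By continuity, $\delta<-\sigma(x,I)$ near $x^*$, so $\tau=0$ and $A=W(x)$. Also $\delta\|p\|\le\|Qu\|\to0$. Since $(Ap,p)=(u,p)$, the right side of (3.4) equals $\alpha\big(1-\frac12\alpha+o(1)\big)(u,p)$, uniformly for $\alpha\in[0,1]$. This gives (2.4c).

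Put $d=x^*-x$ and $\eta=\|d\|^2+\|d\|\sup_{\xi\in[x,x^*]}\|F(\xi)-F(x)\|$. Expanding $\nabla f$ about $x$ gives
$$u(x^*)=u-Ad-(\lambda(x^*)-\lambda(x))Bx+O(\eta).$$
Both $u(x^*)$ and $Bx$ are orthogonal to $T$. By (3.1), therefore, $(A(p-d),v)=O(\eta\|v\|)$ for $v\in T$.

From $\|x+d\|_B=\|x\|_B$ we get $(x,d)_B=-\frac12\|d\|_B^2$. Hence $v=p-d-\frac12\|d\|_B^2\,x$ lies in $T$, and
$$\delta\|v\|^2\le(Av,v)=O(\eta\|v\|).$$
It follows that $x+p-x^*=p-d=O(\eta)$. Normalization fixes $x^*$ and is Lipschitz continuous near it, so $x(1)-x^*=O(\eta)$. Finally, $\eta=o(\|d\|)$, and $\eta=O(\|d\|^2)$ if $f$ is $C^3$ near $x^*$. ∎

*Proof of Theorem 2.6.* Apply Lemma 3.5 with $I=\emptyset$ and $0<\delta<-\sigma(x^*,\emptyset)$. Near $x^*$, equation (3.1) is (2.4a), and (2.4c) accepts $\alpha=1$. Under (2.2) so does (2.5), because $p$ is small. In a small enough ball about $x^*$ each step therefore at least halves the error, and the lemma gives the rates. ∎

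## 4. The Algorithm for Variational Inequalities

Let $I(x)=\{i\in J:x^{(i)}=0\}$. The set of solutions of (1.2) is
$$\Gamma=\{x\in K\cap\partial S:\ u^{(i)}(x)=0\text{ for }i\notin I(x),\ \ u^{(i)}(x)\le0\text{ for }i\in I(x)\}.$$
For an iterate $x_k$ write
$$u_k=u(x_k),\qquad I_k=I(x_k),\qquad Q_k=Q_{I_k},\qquad\nu_k=\max\big(\{0\}\cup\{u_k^{(i)}:i\in I_k\}\big).$$

**(4.1) The algorithm for inequalities.** Choose $x_1\in K\cap\partial S$ and $\delta>0$, and set $\mu_1=0$. For $k=1,2,\dots$:

1. Stop if $Q_ku_k=0$ and $\nu_k=0$, that is, if $x_k\in\Gamma$.
2. Call $k$ a *checkpoint* if $\mu_k=0$ or $Q_ku_k=0$. If $k$ is a checkpoint and $\|Q_ku_k\|<\nu_k$, choose $j\in I_k$ with $u_k^{(j)}=\nu_k$ and *release* it by setting $\tilde I_k=I_k\setminus\{j\}$. Otherwise set $\tilde I_k=I_k$. Write $\tilde Q_k=Q_{\tilde I_k}$.
3. Compute $p_k$ from (3.1) with $x=x_k$ and $I=\tilde I_k$.
4. Let $\bar\alpha_k=\sup\{\alpha\ge0:x_k+\alpha p_k\in K\}$. Let $\alpha_k$ be the first of the numbers $\min\{\bar\alpha_k,2^{-i}\}$, $i=0,1,\dots$, that satisfies (2.4c), and put $x_{k+1}=x_k(\alpha_k)$. If $\alpha_k=\bar\alpha_k$, call the step *blocked* and set $\mu_{k+1}=1$. Otherwise set $\mu_{k+1}=0$.

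By Lemma 3.2 the algorithm is well defined. Blocked steps of length zero are allowed. We always have $x_{k+1}\in K\cap\partial S$ and $\tilde I_k\subset I_{k+1}$, and the inclusion is strict if the step is blocked.

**Remark 4.2.** This is algorithm (4.3) of [6] with two corrections. There the steplength is tested by (2.5), before truncation and normalization. Also, for $Q_ku_k\ne0$ the release test is printed as

$$(Q_ku_k,\nabla f(x_k))<\nu_k\|Q_ku_k\|.\tag{4.3}$$

Our test has $u_k$ in place of $\nabla f(x_k)$. The two release tests agree if $B$ is a multiple of $E$.

Two further points are matters of reading. The update of $\mu_k$ is not printed in [6], and we infer it from Lemma 4.5 there. In the conditions defining $\Gamma$ and strict complementarity, [6] prints $x^*$ where $u(x^*)$ is meant.

**Theorem 4.4.** *Assume (2.1). For any $x_1\in K\cap\partial S$ and $\delta>0$, algorithm (4.1) either stops at a point of $\Gamma$ or generates an infinite sequence with the following properties.*

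*(a) Every accumulation point lies in $\Gamma$. If $\Gamma$ is finite, the sequence converges to a point of $\Gamma$.*

*(b) Suppose that $x_k\to x^*$, that $u^{(i)}(x^*)<0$ for all $i\in I(x^*)$, that $\delta<-\sigma(x^*,I(x^*))$, and that $f$ is $C^3$ near $x^*$. Then $\tilde I_k=I_k=I(x^*)$ and $\alpha_k=1$ for all large $k$, and*
$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

From now on let the sequence be infinite. We show that $Q_ku_k$ and $\nu_k$ both tend to zero along the checkpoints.

**Lemma 4.5.** *We have $x_{k+1}-x_k\to0$ and $u_{k+1}-u_k\to0$. Any $n+1$ consecutive indices contain a checkpoint. Along the checkpoints, $Q_ku_k\to0$.*

*Proof.* By (2.4c) and (3.3),
$$f(x_{k+1})-f(x_k)\ge\tfrac14\delta\alpha_k\|p_k\|^2.$$
As $f$ is bounded on $\partial S$, it follows that $\alpha_k\|p_k\|^2\to0$. Since $\alpha_k\le1$, the first assertion follows from (3.3) and the Lipschitz continuity of $u$.

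If neither $k$ nor $k+1$ is a checkpoint, step $k$ releases nothing and is blocked, so $|I_{k+1}|>|I_k|$. Since $0\le|I_k|<n$, this cannot happen $n$ times in succession.

At a checkpoint $k>1$, either $Q_ku_k=0$ or step $k-1$ was not blocked. In the second case either $\alpha_{k-1}=1$, or a trial value not exceeding $2\alpha_{k-1}$ was rejected. Thus $\alpha_{k-1}\ge a/2$. Along these indices $p_{k-1}\to0$, and
$$\|Q_ku_k\|\le\|\tilde Q_{k-1}u_k\|\le C\|p_{k-1}\|+\|u_k-u_{k-1}\|\to0.\qquad∎$$

**Lemma 4.6.** *Let $k<l$ be consecutive checkpoints, and put*
$$\varepsilon_k=\|Q_ku_k\|+\|Q_lu_l\|+\max_{k\le m\le l}\|u_m-u_k\|.$$
*Then $\nu_k\le(1+C/\delta)\,\varepsilon_k$.*

*Proof.* If nothing is released at $k$, then $\nu_k\le\|Q_ku_k\|\le\varepsilon_k$. So suppose that $j$ is released, with $\nu_k=u_k^{(j)}$. If $j\notin I_l$, then $\nu_k\le\|u_k-u_l\|+\|Q_lu_l\|\le\varepsilon_k$.

Otherwise let $m\in[k,l)$ be the first index with $j\in I_{m+1}$. Then $j\notin\tilde I_m$, and we claim that $p_m^{(j)}\le0$. Indeed, $x_m^{(i)}>0$ for all other $i\in J\setminus\tilde I_m$. So $p_m^{(j)}>0$ would give $\bar\alpha_m>0$, hence $\alpha_m>0$ and $x_{m+1}^{(j)}>0$.

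There is no release strictly between $k$ and $l$, so $p_m$ vanishes on $I_k\setminus\{j\}$. Therefore
$$\delta\|p_m\|^2\le(u_m,p_m)=(u_m-u_k,p_m)+(Q_ku_k,p_m)+\nu_kp_m^{(j)}\le\varepsilon_k\|p_m\|.$$
Thus $\|p_m\|\le\varepsilon_k/\delta$, and (3.3) gives
$$\nu_k\le\|u_k-u_m\|+\|\tilde Q_mu_m\|\le\varepsilon_k+C\varepsilon_k/\delta.\qquad∎$$

*Proof of Theorem 4.4.* (a) By Lemma 4.5, $\varepsilon_k\to0$ along the checkpoints. By Lemma 4.6 so does $\nu_k$.

Let $x^*$ be an accumulation point. The steps tend to zero and the gaps between checkpoints are bounded, so $x^*$ is the limit of a sequence of checkpoint iterates. We may take $I_k=I$ constant along this sequence. Then $I\subset I(x^*)$, and $u(x^*)$ is zero outside $I$ and nonpositive on $I$. Hence $x^*\in\Gamma$.

If $\Gamma$ is finite, surround its points by disjoint closed balls. By compactness the iterates eventually lie in the union of the balls. Since $x_{k+1}-x_k\to0$, they eventually stay in one ball, and its center is their only accumulation point.

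(b) For large $k$ we have $I_k\subset I(x^*)$ and $u_k^{(i)}<0$ for $i\in I(x^*)$, so nothing is released. The sets $I_k$ then increase and hence become constant. After that no step is blocked, so every large $k$ is a checkpoint and $Q_ku_k\to0$. Since $u^{(i)}(x^*)\ne0$ for $i\in I(x^*)$, the constant set is $I(x^*)$.

Lemma 3.5 now applies and shows that the first trial value $\min\{\bar\alpha_k,1\}$ is accepted. As the step is not blocked, $\alpha_k=1$. The same lemma gives the quadratic estimate. ∎

## 5. Counterexamples for the Printed Tests

Each example satisfies all hypotheses of Theorem 4.4 in [6]. The functional is smooth and satisfies (2.2), and the further bound $(\nabla f(y),y)\le M\|y\|^2$ on $\partial S$ required there holds for large $M$. The set $\Gamma$ consists of one point $x^*$, with $I(x^*)=\emptyset$ and $\delta<-\sigma(x^*,\emptyset)$. The failures do not depend on how $\mu_k$ is updated.

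**Example 5.1 (the steplength test).** Let $K=\mathbb R^2_+$, $B=E$, $\delta=\frac14$, and
$$f(y,z)=\tfrac12(y^2+z^2)+\tfrac1{16}(y+z)^4.$$
Parametrize $K\cap\partial S$ by the angle $\theta\in[-\frac\pi4,\frac\pi4]$ from the diagonal. There $f$ equals $h(\theta)=\frac12+\frac14\cos^4\theta$, and $\sigma(x,\emptyset)=h''(\theta)$. The only point of $\Gamma$ is $\theta=0$, where $h''=-1$.

Put $t=|\tan\theta|$. Where $\tau=0$, the direction $p$ points towards $\theta=0$ and has length $|h'/h''|=t/(1-3t^2)$. At $t=1/\sqrt5$ we have $h''=-\frac5{18}<-\delta$, so $\tau=0$ and
$$\|p\|=\sqrt5/2=|\tan2\theta|.$$
Since $p\in2S$, the printed test (2.5) accepts the full step, which takes $\theta$ to $-\theta$. The iterates alternate between two noncritical points. No constraint is ever active, so the release test plays no part.

It is also not enough to test the normalized point and truncate afterwards. Take the cone $t\le\frac12$, use its edges as coordinate axes, and choose $\delta$ so small that $\tau=0$ on the arc and $\delta<-\sigma(x^*,\emptyset)$. The Newton step is unaffected by this change of coordinates. On either edge $Q_ku_k=0$ and the constraint is released. The step has original length $2>\frac43=|\tan2\theta|$, so it overshoots the other edge.

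Now add to $f$ smooth bumps, supported outside the cone, that make both full steps satisfy (2.4c). Restore (2.2) by adding a multiple of $g$, which changes neither $u$ nor $W$ on $\partial S$. The truncated steps then alternate between the two edges.

**Example 5.2 (the release test).** Let $K=\mathbb R^3_+$, $B=\operatorname{diag}(1,2,1)$, $b=(1,2,4)$, $\delta=4$, and $f(x)=(b,x)+20g(x)$. On $\partial S$,
$$\lambda(x)=20+(b,x),\qquad u(x)=b-(b,x)Bx,\qquad W(x)=(b,x)B.$$
If $x^{(i)}=0$, then $u^{(i)}(x)=b^{(i)}>0$. So $\Gamma$ consists of $x^*=(1,1,4)/\sqrt{19}$, and $-\sigma(x^*,\emptyset)\ge\sqrt{19}>\delta$.

Consider a point $x=(1,s,0)/\sqrt{1+2s^2}$ with $\frac12\le s<1$. Here $I(x)=\{3\}$, $\nu=4$, and $Qu$ is a positive multiple of $(-s,1,0)$. Hence
$$\frac{(Qu,\nabla f(x))}{\|Qu\|}=\|Qu\|+\frac{\lambda(x)\,s}{\sqrt{(1+s^2)(1+2s^2)}}>\frac{10}{\sqrt6}>4,$$
and the printed test (4.3) releases nothing.

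The space $T$ is spanned by $q=(1,1,0)/(b,x)-x$, and $W(x)q=Qu$. Since $0<(b,x)\le\sqrt3$, the eigenvalues of $W(x)$ lie in $(0,\delta)$. Therefore (3.1) gives $p=\kappa q$ with $0<\kappa<1$.

For any $\alpha\in(0,1]$, the point $x(\alpha)$ is thus a combination of $x$ and $(1,1,0)$ with positive coefficients. It has the same form as $x$, with a parameter in $(s,1)$. With either steplength test the iteration continues forever in the face $x^{(3)}=0$, and so cannot converge to $x^*$.
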